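\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Designing Consequential Rating Systems:\\ Optimal Matching when Public Ratings Respond to the Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platforms collect ratings in order to act on them, but buyers inflate ratings that can hurt a seller. We ask how strongly a platform can steer matches toward good sellers once buyers respond in this way. In our model, ratings are public, each buyer weighs the seller's future matches against a bounded cost of misreporting, and the platform commits to an arbitrary history-dependent matching rule. We solve the platform's problem in the long-horizon limit, over all rules and all \emph{monotone} equilibria, in which a better experience never produces a lower rating. We assume regularity conditions on experiences and costs, chiefly monotone likelihood ratios, log-concavity, single crossing, and a minimum cost of lying.

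First, we show that a rating scale matters only through one explicit function of seller quality, its \emph{capacity}. The optimal match rate grows exponentially in quality, at a rate equal to the capacity, until it reaches its ceiling. This match rate is optimal for all increasing objectives at once, and it falls short of the first best for every strictly increasing one.

Second, we construct rating systems that attain this limit in exact equilibrium. We also show that the optimum can require inflated ratings, that steep rank-based matching prevents the platform from learning the ranking, and that an experiment with inconsequential ratings cannot identify the capacity.
\end{abstract}

\section{Introduction}

An online marketplace gathers ratings so that it can send more buyers to good sellers and fewer to bad ones. The buyers who supply the ratings know this, and many dislike harming a seller they have just dealt with. \citet{FHG} tie this reluctance to \emph{rating inflation}. In the labor market they study, even private feedback drifted upward once it began to affect sellers.

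\citet{GJ18} show in a field experiment that the wording of the scale can undo much of this inflation. Their explanation is that explicit, positive-skewed labels make a generous rating feel dishonest. They then compare scales by the large deviations rate at which the platform learns the ranking of sellers. That comparison takes two objects as given: the distribution of ratings at each quality $\theta$, and the \emph{match function} $g(\theta)$, the rate at which a seller of quality $\theta$ is matched. The ratings in their experiment had no consequences for sellers. They leave open what happens when the ratings are used, and call for an equilibrium theory of systems that withstand inflation.

We give such a theory for public ratings. Each buyer sees the seller's record, and trades the effect of her rating on the seller's total matches against a bounded cost of misreporting. The scale determines that cost. The platform commits to any matching rule it likes, so both the ratings and $g$ are equilibrium outcomes. Throughout, we impose the regularity conditions of Section~\ref{sec:model}, consider equilibria in which better experiences lead to weakly higher ratings, and let the horizon grow. We make three contributions.

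\textbf{A sharp limit on the use of ratings.} Each scale has a \emph{capacity} $\kappa(\theta)$, given by a finite-dimensional maximization. We prove that no rating system with a given supply of matches does asymptotically better than the match function
\[
g^*(\theta)=\min\Big\{1,\;A\exp\int_0^\theta\kappa\Big\},
\]
where $A$ is fixed by the supply. The bound holds for every increasing objective. It covers rules that randomize, discard ratings, or reward low ratings. In particular, the loss relative to matching only the best sellers does not vanish, however many ratings each seller receives.

\textbf{A rating system that attains the limit.} Every nondecreasing match function with $(\log g)'\le\kappa$, including $g^*$, is a limit of exact equilibrium outcomes. The system first estimates quality from a short pilot. It then credits each rating with a score, paid in future matches. The platform learns quality consistently under this design. What is limited is how strongly it can act on what it learns.

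\textbf{Guidance on inflation and on the choice of scale.} Insisting on honest ratings can be strictly suboptimal. With a binary scale and binary experiences, the best reward for a high rating is the monopoly price against the distribution of lying costs. Making the labels more demanding weakly raises capacity, which gives an equilibrium rationale for positive skew. On the other hand, two scales can produce identical data when nothing is at stake and have arbitrarily different capacities.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} presents the model, the main theorems and their applications, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

\section{Related literature}\label{sec:related}

\subsection{Scale design and rating inflation}

\citet{GJ19} optimize binary scales for the rate of learning, and \citet{SSW} show the gains from using several scales and from choosing them adaptively. In both papers, as in the framework of \citet{GJ18}, responses do not depend on how the ratings will be used.

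We take the motive for inflation from \citet{FHG}, and the idea that labels set the cost of dishonesty from \citet{GJ18}. \citet{Kartik} shows that lying costs produce inflated language with a single sender, and \citet{ANR} survey experimental evidence for such costs. \citet{Nguyen} shows that a large bonus for the top rating destroys information when \emph{sellers} can pay to raise a displayed score. That model is static and takes the reward as given.

\subsection{Eliciting information from biased parties}

\citet{FK} show that a designer should commit to under-use data that an agent can manipulate. Our bound is a dynamic, many-agent instance of that principle. With many informed agents, small distortions often suffice to elicit their information \citep{GMP}, and correlation among signals can be exploited through bets \citep{CM}. Closest in spirit, \citet{BQSS} find the optimal accept-or-reject mechanism for a large population of biased senders with independent signals, and show that it stays away from the first best. In our setting signals are correlated, reports are sequential and public, and the number of reports is itself the quantity being allocated. The last feature produces the exponential form of $g^*$.

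Exponential allocation rules also arise from limiting each agent's influence in differential privacy \citep{MT}. We impose no such limit. Our upper bound places multipliers on local incentive constraints, as in the virtual values of \citet{Myerson} and the flow duality of \citet{CDW}. The main technical step is to choose these multipliers along the whole tree of public histories. To our knowledge, the optimal design in this setting was not previously known, even for a binary scale.

\section{A framework for consequential ratings}\label{sec:framework}

\subsection{Model}\label{sec:model}

Primes denote derivatives with respect to quality.

\textbf{Time and sellers.} There are $T$ periods and a unit mass of sellers. A seller's quality $\theta$ is uniform on $[0,1]$, fixed, and unobserved. A seller is matched at most once per period, each time with a new buyer.

\textbf{Experiences.} A matched buyer privately observes an experience $z\in(0,1]$. Given $\theta$, experiences are independent with density $p(\theta,z)$. Write $S(\theta,z)=\int_z^1p(\theta,u)\,du$, $\sigma=(\log p)'$, and $\ell(z)=\sigma(0,z)$.

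\begin{assumption}\label{a:exp}
(a) The density $p$ is bounded above and away from zero, is left-continuous in $z$, and has two bounded continuous derivatives in $\theta$.
(b) The function $\ell$ is nondecreasing and not constant on $(0,1)$. For some $C$, all $\theta$, and all $z<\tilde z$,
\[
C^{-1}\big(\ell(\tilde z)-\ell(z)\big)\le\sigma(\theta,\tilde z)-\sigma(\theta,z)\le C\big(\ell(\tilde z)-\ell(z)\big).
\]
(c) The probability of each interval of experiences is log-concave in $\theta$.
\end{assumption}

Part (b) is a uniform monotone likelihood ratio condition.

\textbf{Rating scale.} The buyer posts a rating $y\in\{1,\dots,L\}$, $L\ge2$, at a cost $c(z,y)$ determined by the wording of the scale. Let $\Delta_y(z)=c(z,y+1)-c(z,y)$ be the cost of moving up one level.

\begin{assumption}\label{a:cost}
Each $\Delta_y$ is bounded and left-continuous. There are $c_0>0$ and anchors $0=t_0<t_1<\dots<t_L=1$ such that:
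(a) $\Delta_y(z)-\Delta_y(\tilde z)\ge c_0(\ell(\tilde z)-\ell(z))$ for $z<\tilde z$;
(b) $\Delta_y\ge c_0$ on $(0,t_y]$ and $\Delta_y\le-c_0$ on $(t_y,1]$;
(c) the logarithm of the probability of each interval $(t_{y-1},t_y]$ has second derivative at most $-c_0$.
\end{assumption}

When nothing is at stake, a buyer with $z\in(t_{y-1},t_y]$ chooses $y$. We call this her \emph{honest} rating. Part (a) is single crossing, and part (b) says that every lie has some minimum cost, which may be arbitrarily small.

Two examples satisfy both assumptions.
\begin{itemize}
\item \emph{Ordered logit.} Satisfaction is a positive multiple of $\theta$ plus logistic noise, and $z$ is its image under the logistic distribution function. Costs are $\Delta_y(z)=D(t_y-z)$, with $D(x)=c_1x+c_2\operatorname{sign}(x)$, $c_1,c_2>0$, and $\operatorname{sign}(0)=1$.
\item \emph{Binary.} Here $L=2$, and an experience is good with probability $u=u_0+(u_1-u_0)\theta$, where $0<u_0<u_1<1$. A dissatisfied buyer pays a private random cost, bounded above and away from zero, to give the high rating. A satisfied buyer pays a fixed positive cost to give the low one. To fit the model, spread the dissatisfied buyers over $(0,\frac12]$ in decreasing order of cost, and the satisfied buyers over $(\frac12,1]$.
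\end{itemize}

\textbf{Rating system.} The platform commits to a rule for each seller. In each period, as a possibly random function of the seller's history, it posts a message from a finite set and decides whether to match the seller. The history is public and contains all messages, matches and ratings. Let $N$ be the seller's total number of matches. Scores, rankings, averaging windows and delisting policies are all special cases.

\textbf{Equilibrium.} A buyer maximizes the expectation of $N-c(z,y)$, so costs are measured in matches. A \emph{monotone strategy} specifies, at each history $h$, cutoffs $0=z_0\le z_1\le\dots\le z_L=1$, and gives rating $y$ when $z\in(z_{y-1},z_y]$.

Let $\E_h$ be expectation under the public posterior at $h$. Let $V_{hy}(\theta)$ be the expectation of $N$ given quality $\theta$ after rating $y$ is posted at $h$. It includes the effect of that rating on later buyers. A \emph{monotone equilibrium} is a monotone strategy such that, at every history of positive probability and for every $z$, the prescribed rating maximizes
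\begin{equation}\label{eq:br}
\frac{\E_h[p(\theta,z)V_{hy}(\theta)]}{\E_h[p(\theta,z)]}-c(z,y).
\end{equation}
We do not require $V_{hy}$ to increase in $y$. We refer to differences in the first term of \eqref{eq:br} as the buyer's \emph{stakes}.

\textbf{Platform objective.} A system and an equilibrium induce the match function $g_T(\theta)=\E[N\mid\theta]/T$. The supply of buyers over the horizon requires $\int_0^1g_T=\beta$, for a given $\beta\in(0,1)$. A match with quality $\theta$ is worth $v(\theta)$, where $v$ is bounded and nondecreasing. Let $\mathrm{OPT}_T(v)$ be the supremum of $\int_0^1vg_T$ over all systems and monotone equilibria with supply $\beta$. A platform that knew qualities would use the \emph{first best} match function $\one\{\theta>1-\beta\}$.

\subsection{Quantifying design performance via capacity}

The \emph{capacity} of the scale is
\begin{equation}\label{eq:kappa}
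\kappa(\theta)=\sup_{0\le z_1\le\dots\le z_{L-1}\le1}\;\sum_{y=1}^{L-1}\Delta_y(z_y)\,S'(\theta,z_y),
\end{equation}
where terms with $z_y\in\{0,1\}$ are zero. It is positive and Lipschitz.

To interpret it, suppose that rating $y$ earns the seller $\phi(y)$ extra matches. The scores with $\phi(y+1)-\phi(y)=\Delta_y(z_y)$ induce the cutoffs $z_y$, and the sum in \eqref{eq:kappa} is then the slope of the mean score in quality. Larger scores make each rating count for more, but they push the cutoffs down, where ratings eventually stop responding to quality. Capacity is the best value of this trade-off.

Let $g^*(\theta)=\min\{1,A\exp\int_0^\theta\kappa\}$, with the unique $A>0$ for which $\int_0^1g^*=\beta$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:exp} and~\ref{a:cost}, for every $\beta\in(0,1)$ and every bounded nondecreasing $v$,
\[
\lim_{T\to\infty}\mathrm{OPT}_T(v)=\int_0^1v(\theta)\,g^*(\theta)\,d\theta .
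\]
One sequence of rating systems and monotone equilibria attains the limit for all such $v$.
\end{theorem}

Since $g^*$ is positive everywhere, the limit is strictly below the first best whenever $v$ is strictly increasing. Attainability follows from a more general result.

\begin{theorem}\label{thm:impl}
Suppose Assumptions~\ref{a:exp} and~\ref{a:cost} hold. Let $g:[0,1]\to(0,1]$ be absolutely continuous, with $0\le(\log g)'\le\kappa$ almost everywhere. Then there are rating systems and monotone equilibria with $g_T\to g$ uniformly. In these equilibria every rating has positive probability at every match, so Bayes' rule determines all beliefs.
\end{theorem}

The following heuristic explains the exponential. A better seller earns more matches only by receiving better ratings. Each rating contributes at most $\kappa$ to the slope of expected matches in quality, and a seller receives $Tg$ ratings. This suggests $Tg'\le\kappa\,Tg$.

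The heuristic is not a proof, because a buyer does not know $\theta$. Her incentives constrain only an average of the true stakes, and the platform can offer her large bets on how later buyers will rate. The proof shows that such schemes gain nothing to first order. It attaches an increasing weight function to every history, and updates that function so that the buyers' incentive constraints telescope.

The system behind Theorem~\ref{thm:impl} has two main phases. A short pilot yields an estimate $\hat\theta$, and the seller is provisionally awarded $Tg(\hat\theta)$ matches. Each rating in the second phase adjusts the award by its score, less the mean score at $\hat\theta$. The length of this phase makes the expected award tangent to $Tg$ at $\hat\theta$. A pilot rating then has almost no effect on the seller, because the second phase undoes any small error in $\hat\theta$. Most of the work lies in keeping the stakes under control after unlikely histories, from which inflation could otherwise spread backward.

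\subsection{Application to rating system design}

We maintain Assumptions~\ref{a:exp} and~\ref{a:cost}.

\subsubsection{Rank-based matching}

With exogenous rating behavior and match rates, Kendall's rank correlation $W_k$ between scores and qualities at time $k$ tends to one \citep{GJ18}. This can fail in equilibrium. Suppose the platform keeps any score that is a function of the history. Let $U_k$ be the quantile of a seller's score at the start of period $k$, with ties broken at random.

\begin{corollary}\label{cor:rank}
Suppose a seller is matched in period $k$ with probability $\gamma(U_k)$, where $\gamma:[0,1]\to[0,1]$ is $\lambda$-Lipschitz and $\int_0^1\gamma=\beta$. For every scoring rule and monotone equilibrium,
\[
\frac1T\sum_{k=1}^T(1-W_k)\;\ge\;\frac2\lambda\int_0^1\theta\,\big(\gamma(\theta)-g^*(\theta)\big)\,d\theta-o(1),
\]
where the $o(1)$ term is uniform over scoring rules and equilibria.
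\end{corollary}

The integral is positive whenever $\gamma$ is close enough to the first best. For a numerical example, take $\kappa\equiv1$ and match in proportion to rank, $\gamma(x)=x$. The bound tends to $\frac23-\frac1{e-1}>0.08$, whatever the scoring rule.

\subsubsection{The optimal amount of inflation}

Let $\kappa_0(\theta)=\sum_y\Delta_y(t_y)S'(\theta,t_y)$ be the value of the sum in \eqref{eq:kappa} at the honest cutoffs.

\begin{corollary}\label{cor:honest}
If only equilibria with honest ratings are allowed, Theorem~\ref{thm:main} holds with $\kappa_0$ in place of $\kappa$. If $\kappa>\kappa_0$ everywhere and $v$ is strictly increasing, this restriction strictly lowers the limiting value. The supremum in \eqref{eq:kappa} is unchanged by requiring $z_y\le t_y$, so buyers never need to rate below their honest level.
\end{corollary}

In the binary example, $S'(\theta,z)=2z(u_1-u_0)$ for $z\le\frac12$, and so
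\[
\kappa=(u_1-u_0)\,\max_s\;s\,\P(\text{cost}\ge s).
\]
The best stake is the monopoly price against the distribution of lying costs. If costs are uniform on $[\underline c,\bar c]$ with $\underline c$ small, about half of the dissatisfied buyers inflate in the second phase of the optimal system. Keeping them all honest would reduce capacity to $(u_1-u_0)\underline c$.

\subsubsection{Choosing the scale}

\begin{corollary}\label{cor:scale}
If one scale has pointwise weakly larger capacity than another, its limiting optimal value is weakly larger for every $v$ and $\beta$. This is the case if the scales have the same number of levels and the first has pointwise weakly larger $\Delta_y$ for every $y$.
\end{corollary}

In the ordered logit example, raising the anchors $t_y$ raises every $\Delta_y$. Positive skew therefore weakly helps, even if it makes the top honest ratings very rare. Demanding labels leave room for the inflation that stakes will cause.

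In contrast, doubling all costs doubles $\kappa$ and leaves honest ratings unchanged. Neither inconsequential ratings nor learning rates computed from them can identify capacity. A test of scales has to vary what a rating is worth to the seller.

\section{Conclusion and discussion}\label{sec:conclusion}

In our model, using public ratings need not make them uninformative, but there is an exact limit to how far they can be used. The scale sets that limit, and a system with a pilot and additive scores reaches it.

\subsection{Limitations}

\paragraph{Public records} Theorem~\ref{thm:main} fails if the record is hidden. Take the binary example with a single cost $c$. Suppose that a buyer sees only her own experience, and regards herself as drawn uniformly from all matches. The platform collects $\lceil\sqrt T\rceil$ ratings. It then matches the seller in all remaining periods if the share of high ratings exceeds $\bar u=u_0+(u_1-u_0)(1-\beta)$, and in none otherwise.

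Let $V(u)$ be the expected number of matches under honest rating. Given $u$, the effects of the individual ratings on $N$ sum in expectation to $dV/du$. A dissatisfied buyer's stake is therefore
\[
\frac{\int_{u_0}^{u_1}(1-u)\,(dV/du)\,du}{\int_{u_0}^{u_1}(1-u)\,V\,du}\;\longrightarrow\;\frac{1-\bar u}{\int_{\bar u}^{u_1}(1-u)\,du}.
\]
If $c$ exceeds this limit, honesty is an equilibrium for large $T$, and the outcome tends to the first best.

\paragraph{Equilibria} The upper bound covers all monotone equilibria. We prove nothing about equilibria in which a better experience can lead to a lower rating. The systems in Theorem~\ref{thm:impl} may also have other equilibria, and they require the platform to know $p$ and $c$.

\paragraph{Behavior} Bounded costs exclude buyers who are honest at any stake. Buyers do not discount the seller's matches or care about later buyers, and sellers neither exert effort nor commit fraud. The results are asymptotic, and we have not tested the model on data.

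\subsection{Future work}

\paragraph{Disclosure} The example above shows that hiding the record can remove the loss. The best design when buyers must be shown a coarse or delayed score remains open.

\paragraph{Changing norms} We hold the meaning of the labels fixed. If the cost of a lie falls as that lie becomes common, then using a scale erodes its capacity, and the platform must also decide when to replace it.

\appendix
\section{Proofs}

\subsection{Preliminaries}

The histories of positive probability form a finite tree. Each node is a \emph{rating node}, a \emph{platform node} whose transition probabilities do not depend on $\theta$, or a leaf. Let $\pi_h(\theta)$ be the probability of reaching $h$ given $\theta$, so the posterior density is proportional to $\pi_h$. Let $V_h(\theta)=\E[N\mid h,\theta]$, and let $n(h)$ be the number of ratings in $h$. At a rating node put $q_y(\theta)=S(\theta,z_{y-1})-S(\theta,z_y)$, and call $y$ \emph{used} if $z_{y-1}<z_y$.

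We write $C$ and $c$ for positive constants that may change from line to line. A nonnegative function of $\theta$ is \emph{balanced} if its maximum is at most $C$ times its minimum, for a fixed $C$. We use four facts.
\begin{enumerate}
\item[(F1)] For used $y$, the function $q_y$ is balanced, $|(\log q_y)'|\le C$, and $0\le-(\log q_y)''\le C$. Hence every $\pi_h$ is log-concave. This follows from Assumption~\ref{a:exp}(a) and (c).
\item[(F2)] Since $\int p\sigma\,dz=0$,
\[
S'(\theta,z)=\iint_{u\le z<w}p(\theta,u)p(\theta,w)\big(\sigma(\theta,w)-\sigma(\theta,u)\big)\,du\,dw .
\]
So $S'(\cdot,z)$ is balanced, and is positive for $0<z<1$. Thus $\kappa\ge\kappa_0>0$. Also, $\kappa$ is Lipschitz because $S''$ is bounded.
\item[(F3)] A real random variable $X$ with a log-concave density satisfies $\E(X-\E X)^4\le C(\operatorname{Var}X)^2$ for a universal $C$ \citep{Borell}.
\item[(F4)] If a density on $[0,1]$ has $(\log)''\le-a<0$, the distance to its mode is stochastically dominated by $|\mathcal N(0,1/a)|$. Indeed, on each side of the mode, the ratio of the density to the Gaussian density is nonincreasing in the distance.
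\end{enumerate}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $\psi$ be continuously differentiable on $[0,1]$ with $\psi'>0$. Every rating system and monotone equilibrium with supply $\beta$ satisfies
\[
\int_0^1\psi\,(g_T-g^*)\le CT^{-2/35},
\]
where $C$ depends only on $\psi$, $\beta$, and the primitives.
\end{proposition}

Let $b>0$ be the smallest $\theta$ with $g^*(\theta)=1$, or $b=1$ if there is none. Then $(\log g^*)'=\kappa$ on $[0,b]$. Adding a constant to $\psi$ does not change the left side, so we assume $\int_0^b\psi g^*=0$. It follows that $\int_0^1\psi g^*=\int_b^1\psi$.

We attach a function $\psi_h$ to each node, and put
\[
G_h(\theta)=-\int_0^\theta\pi_h\psi_hg^*,\qquad 0\le\theta\le b .
\]
At the root $\psi_h=\psi$, and platform moves leave $\psi_h$ unchanged. At a rating node, define
\[
J_y=\int_0^bG_h\,S'(\cdot,z_y),\qquad a_y(\theta)=\frac{J_y\,p(\theta,z_y)}{\int_0^b\pi_hg^*p(\cdot,z_y)},
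\]
with $J_y=a_y=0$ if $z_y\in\{0,1\}$. For each used $y$, set
\begin{equation}\label{eq:update}
\psi_{hy}=\psi_h+\frac{a_y-a_{y-1}}{q_y}.
\end{equation}

\begin{lemma}\label{lem:weights}
At every node, the following hold.
\begin{enumerate}
\item[(i)] $\psi_h'$ is positive and balanced, with a constant independent of $h$. At a rating node, $\psi_{hy}-\psi_h$ is nondecreasing.
\item[(ii)] $G_h(b)=0$ and $G_h\ge0$.
\item[(iii)] Except at a leaf, $\pi_h\psi_h$ and $G_h$ are the sums of the corresponding functions over the children of $h$.
\item[(iv)] At a rating node,
\[
\int_0^1\pi_h\psi_hV_h\le\sum_{y\text{ used}}\int_0^1\pi_{hy}\psi_{hy}V_{hy}+\sum_{y=1}^{L-1}\Delta_y(z_y)\int_0^1\pi_ha_y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) by induction. They hold at the root and are preserved by platform moves. At a rating node, (ii) and (F2) give $J_y\ge0$. Moreover,
\[
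\Big(\frac{p(\theta,z)}{q_y(\theta)}\Big)'=\frac{p(\theta,z)}{q_y(\theta)^2}\int_{z_{y-1}}^{z_y}p(\theta,u)\big(\sigma(\theta,z)-\sigma(\theta,u)\big)\,du .
\]
This is nonnegative for $z=z_y$ and nonpositive for $z=z_{y-1}$. In both cases its absolute value is balanced, by Assumption~\ref{a:exp}. So \eqref{eq:update} adds balanced nonnegative functions to $\psi_h'$. A sum of functions balanced with constant $C$ is balanced with the same constant, which proves (i).

Integration by parts gives $J_y=\int_0^b\pi_h\psi_hg^*S(\cdot,z_y)$. By definition, $J_y=\int_0^b\pi_hg^*a_y$ as well. Since $\pi_{hy}=\pi_hq_y$,
\[
\int_0^b\pi_{hy}\psi_{hy}g^*=(J_{y-1}-J_y)+(J_y-J_{y-1})=0 .
\]
As $\psi_{hy}$ is increasing, $G_{hy}\ge0$ follows. This proves (ii).

If $y$ is not used then $a_y=a_{y-1}$. Hence $a_y-a_{y-1}$ sums to zero over used $y$, which gives (iii).

For (iv), write $y^+$ for the next used rating above $y$. Then $z_j=z_y$ and $a_j=a_y$ for $y\le j<y^+$. Using $V_h=\sum_yq_yV_{hy}$ and summing by parts,
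\[
\pi_h\psi_hV_h=\sum_{y\text{ used}}\pi_{hy}\psi_{hy}V_{hy}+\sum_{(y,y^+)}\pi_ha_y\,(V_{hy^+}-V_{hy}).
\]
The buyer with experience $z_y$ weakly prefers $y$ to $y^+$, and $a_y$ is a nonnegative multiple of $p(\cdot,z_y)$. So \eqref{eq:br} gives
\[
\int_0^1\pi_ha_y(V_{hy^+}-V_{hy})\le\sum_{y\le j<y^+}\Delta_j(z_j)\int_0^1\pi_ha_j .\qedhere
\]
\end{proof}

Fix $0<\eta<\min\{b,\frac12\}$. Call a node \emph{terminal} if it is the first on its path that is a leaf or has $\P_h(\theta\le b)<\eta$. Let $\HH$ be the set of rating nodes that strictly precede a terminal node. For $h\in\HH$ put
\[
d_h=\max_{y,\theta}S'(\theta,z_y),\qquad D_h(\theta)=\E_h|\tilde\theta-\theta|,
\]
where $\tilde\theta$ is drawn from the posterior. Let $s_h$ be the posterior standard deviation.

\begin{lemma}\label{lem:reduce}
$\displaystyle T\int_0^1\psi(g_T-g^*)\le C\eta T+C\eta^{-2}\sum_{h\in\HH}d_h\int_0^bG_hD_h$.
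\end{lemma}

\begin{proof}
Let $h$ be terminal. We have $n(h)\le V_h\le T$, and $\psi_h\ge\psi_h(b)\ge0$ on $[b,1]$. Integration by parts gives
\[
\int_0^b\pi_h\psi_h=-\int_0^bG_h'/g^*=-\int_0^bG_h\kappa/g^* .
\]
The integral $\int_0^b\pi_h\psi_h(V_h-n(h))$ is zero at a leaf. At any other terminal node it is at most
\[
T\psi_h(b)\int_0^b\pi_h\le2\eta T\psi_h(b)\int_b^1\pi_h\le2\eta T\int_b^1\pi_h\psi_h .
\]
In either case,
\[
\int_0^1\pi_h\psi_hV_h\le(1+2\eta)T\int_b^1\pi_h\psi_h-n(h)\int_0^bG_h\kappa/g^* .
\]

By Lemma~\ref{lem:weights}(iii), the functions $\pi_h\psi_h$ sum to $\psi$ over terminal nodes, and
\begin{equation}\label{eq:count}
\sum_{h\text{ terminal}}n(h)G_h=\sum_{h\in\HH}G_h\le TG_{\rm root}.
\end{equation}
Apply Lemma~\ref{lem:weights}(iv) down the tree, starting from $V_{\rm root}=Tg_T$. We obtain
\[
T\int_0^1\psi(g_T-g^*)\le C\eta T+\sum_{h\in\HH}e_h,\qquad e_h=\sum_y\Delta_y(z_y)\int_0^1\pi_ha_y-\int_0^bG_h\kappa/g^* .
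\]

For $0<z_y<1$ we have $\int_0^1\pi_ha_y=w_yJ_y$, where
\[
w_y=\frac{\E_h[p(\tilde\theta,z_y)]}{\E_h[p(\tilde\theta,z_y)\,g^*(\tilde\theta)\one\{\tilde\theta\le b\}]}.
\]
By \eqref{eq:kappa}, $\kappa\ge\sum_y\Delta_y(z_y)S'(\cdot,z_y)$. Therefore
\[
e_h\le\int_0^bG_h\sum_y\Delta_y(z_y)S'(\cdot,z_y)\Big(w_y-\frac1{g^*}\Big)\le Cd_h\int_0^bG_h\max_y\Big|w_y-\frac1{g^*}\Big| .
\]
The denominator of $w_y$ is at least $c\eta$. Also, $g^*$ is Lipschitz and bounded away from zero. So for $\theta<b$,
\[
\Big|w_y-\frac1{g^*(\theta)}\Big|\le\frac C\eta\,\E_h\big|g^*(\theta)-g^*(\tilde\theta)\one\{\tilde\theta\le b\}\big|\le\frac C\eta\min\Big\{1,\frac{D_h(\theta)}{b-\theta}\Big\}.
\]
Use the second term of the minimum for $\theta\le b-\eta$, and the first term otherwise. By \eqref{eq:count} and $G_{\rm root}(\theta)\le C(b-\theta)$, the range $\theta>b-\eta$ contributes at most $C\eta T$ in total.
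\end{proof}

The next two lemmas show that $G_h$ is located where the posterior is, and that the posterior is narrow at most of the nodes where the rating is informative.

\begin{lemma}\label{lem:local}
For $h\in\HH$, $\int_0^bG_hD_h\le C\eta^{-1/2}s_h\int_0^bG_h$.
\end{lemma}

\begin{proof}
Let $Z=\int_0^b\pi_hg^*$. Let $X,\tilde X$ be independent, with density $\pi_hg^*/Z$ on $[0,b]$. Since $\E\psi_h(X)=0$,
\[
G_h(\theta)=Z\,\E\big[(\psi_h(\tilde X)-\psi_h(X))\one\{X\le\theta<\tilde X\}\big].
\]
Integrating in $\theta$ gives
\begin{equation}\label{eq:mass}
\int_0^bG_h=\frac Z2\,\E\big[(\psi_h(\tilde X)-\psi_h(X))(\tilde X-X)\big]\ge\frac Z2(\min\psi_h')\,\E(\tilde X-X)^2 .
\end{equation}

Let $m$ be the posterior mean. For $\theta$ between $X$ and $\tilde X$, we have $|\theta-m|\le|X-m|+|\tilde X-m|$. By Cauchy--Schwarz,
\[
\int_0^bG_h(\theta)|\theta-m|\,d\theta\le Z(\max\psi_h')\big(\E(\tilde X-X)^4\big)^{1/2}\big(\E(X-m)^2\big)^{1/2}.
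\]
The density of $X$ is within constant factors of a log-concave density, so (F3) gives $(\E(\tilde X-X)^4)^{1/2}\le C\,\E(\tilde X-X)^2$. It is also at most $C/\eta$ times the posterior density, so $\E(X-m)^2\le Cs_h^2/\eta$. The lemma follows from \eqref{eq:mass}, the balance of $\psi_h'$, and $D_h(\theta)\le|\theta-m|+s_h$.
\end{proof}

\begin{lemma}\label{lem:learn}
$\sum_{h\in\HH}d_hs_h\int_0^bG_h\le CT^{4/5}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights}(iii), $Q(h)=\int G_h/\int G_{\rm root}$ defines a probability measure on paths from the root to a terminal node. We must bound $\E_Q\sum d_hs_h$, where the sum is over the nodes of $\HH$ on the path.

Compare the equality in \eqref{eq:mass} at $h$ and at $hy$. Since $\psi_{hy}-\psi_h$ is nondecreasing and $\pi_{hy}=\pi_hq_y$,
\[
Q(y\mid h)\ge\frac{(\min q_y)^2}{\max q_y}\ge c\,q_y(\theta)\qquad\text{for every }\theta .
\]

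Divide $[0,1]$ into intervals of length $\delta=1/\lceil T^{1/5}\rceil$. For each such interval $I$, let $K_I(h)=-\int_I(\log\pi_h)''$. By (F1), $K_I$ starts at zero and each rating increases it by an amount in $[0,C\delta]$. For every $\theta$,
\[
-\sum_yq_y(\log q_y)''=\sum_y\frac{(q_y')^2}{q_y}\ge\Big(\sum_y|q_y'|\Big)^2\ge c\,d_h^2,
\]
where the last step uses (F2). So the $Q$-expected increase of $K_I$ at $h$ is at least $c\delta d_h^2$. On any path, the increases at nodes with $K_I<1/\delta$ total at most $1/\delta+C\delta$. Hence
\[
\E_Q\sum_hd_h^2\,\one\{K_I(h)<1/\delta\}\le C\delta^{-2}.
\]
Call $h$ \emph{early} if $K_I(h)<1/\delta$ for some $I$. Summing over $I$ and applying Cauchy--Schwarz gives $\E_Q\sum_{\rm early}d_h\le C(T\delta^{-3})^{1/2}$.

If $h$ is not early, the concave function $\log\pi_h$ has slope at least $1/\delta$ in absolute value at all points more than $2\delta$ from its mode. Thus $s_h\le C\delta$. Altogether,
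\[
\E_Q\sum d_hs_h\le C\delta T+C(T\delta^{-3})^{1/2}\le CT^{4/5}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Lemmas~\ref{lem:reduce}--\ref{lem:learn} give $\int\psi(g_T-g^*)\le C(\eta+\eta^{-5/2}T^{-1/5})$. For large $T$, take $\eta=T^{-2/35}$. Smaller $T$ are absorbed in the constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impl}}

By a diagonal argument, it suffices to come within any given uniform distance of $g$ for all large $T$.

\medskip\noindent\textbf{Step 1: a regular target.}
By left-continuity, the supremum in \eqref{eq:kappa} is unchanged if we require $0<z_1<\dots<z_{L-1}<1$. The sums in \eqref{eq:kappa} are uniformly Lipschitz in $\theta$, and $\kappa$ is bounded away from zero. Given a small $\xi>0$, we can therefore divide $[0,1]$ into finitely many closed intervals $I_j$, and choose such cutoffs $z^j$ for each, so that the sum exceeds $(1-\xi)\kappa$ on $I_j$.

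Let $q^j_y(\theta)$ be the rating probabilities under $z^j$, and define
\[
\phi_j(y)=\sum_{i<y}\Delta_i(z^j_i),\qquad m_j(\theta)=\sum_y\phi_j(y)q^j_y(\theta).
\]
Then $m_j'=\sum_y\Delta_y(z^j_y)S'(\cdot,z^j_y)>(1-\xi)\kappa$ on $I_j$.

Approximate $(1-2\xi)(\log g)'$ in $L^1$ by a smooth nonnegative function that is at most $(1-\xi)\kappa$ and vanishes near the endpoints of every $I_j$. Integrate it, lowering the constant of integration slightly. This replaces $g$ by a uniformly close smooth function with $\max g<1$, which we again call $g$.

Put $w=g'/m_j'$ on $I_j$. Then $w$ is continuously differentiable, vanishes near all the endpoints, and satisfies $0\le w<g$. Fix $\varepsilon>0$ with
\[
w+2\varepsilon\le g\le1-\varepsilon .
\]
From now on, constants may depend on these choices, but not on $T$ or on a further parameter $\delta>0$. We take $\delta$ small and then $T$ large.

\medskip\noindent\textbf{Step 2: the system and the strategy.}
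The seller is matched in consecutive periods until its matches run out. There are three phases.

\emph{Pilot.} The first $\lceil\varepsilon T\rceil$ buyers are to rate honestly. Let $\hat\theta$ maximize the likelihood of their ratings over $[0,1]$. It is unique by Assumption~\ref{a:cost}(c). Choose $j$ with $\hat\theta\in I_j$, and drop the index $j$ from $z^j,q^j,\phi_j,m_j$.

\emph{Scoring.} The next $\tau$ buyers are to use the cutoffs $z_y$. Call their ratings $y_1,y_2,\dots$. With $e_y$ the unit vectors of $\mathbb R^L$, define
\[
r_k=\frac1T\sum_{i\le k}\big(e_{y_i}-q(\hat\theta)\big),\qquad M_k=\max_{0\le i\le k}\|r_i\|_1,\qquad B_k=\delta e^{-k/(\delta T)}.
\]
Let $n=\lfloor Tw(\hat\theta)\rfloor$, and let $\tau$ be the first $k\ge0$ with $M_k\ge B_k$ or $k=n$. Note that $B_T=\delta e^{-1/\delta}$ does not depend on $T$.

\emph{Payment.} Let $h_i$ be the node at which $y_i$ is given, and put
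\[
N^0=Tg(\hat\theta)+\sum_{i\le\tau}\big(\phi(y_i)-m(\hat\theta)\big),\qquad \bar N=N^0+\sum_{i\le\tau}u_{h_i}(y_i).
\]
The corrections $u_h$ are chosen in Step~4. The platform publicly rounds $\bar N$ to an adjacent integer $N$ with mean $\bar N$, and grants the remaining matches. These last buyers are to rate honestly. That is optimal, since their ratings have no effect.

Step~4 shows that $|u_h|\le C\delta$. The sum in $N^0$ equals $T\phi\cdot r_\tau$, and $\|r_\tau\|_1\le\delta+2/T$. Hence
\begin{equation}\label{eq:award}
|N^0-Tg(\hat\theta)|+|\bar N-Tg(\hat\theta)|\le C\delta T .
\end{equation}
By the choice of $\varepsilon$, we get $\lceil\varepsilon T\rceil+\tau\le N\le T$, so the system is feasible.

Strong concavity gives $|\hat\theta-\theta|\le(C/T)|\mathcal L'(\theta)|$, where $\mathcal L$ is the pilot log-likelihood. Thus $\E[|\hat\theta-\theta|\mid\theta]\le CT^{-1/2}$. With \eqref{eq:award}, this yields $\sup|g_T-g|\le C\delta+o(1)$. It remains to choose the corrections and to verify the incentives in the first two phases.

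\medskip\noindent\textbf{Step 3: uncorrected stakes in the scoring phase.}
Let $h$ be a scoring node with $k$ earlier scoring ratings, so that $M_k<\delta$. The pilot and (F1) give $(\log\pi_h)''\le-cT$. Since $n>0$, the estimate $\hat\theta$ is interior and $\mathcal L'(\hat\theta)=0$. Using $\sum_yq_y'=0$,
\[
|(\log\pi_h)'(\hat\theta)|=T\Big|\sum_yr_k(y)(\log q_y)'(\hat\theta)\Big|\le CTM_k .
\]
The posterior mode is therefore within $CM_k$ of $\hat\theta$. By (F4),
\begin{equation}\label{eq:post}
\operatorname{Var}_h(\theta)\le C/T,\qquad \E_h|\theta-\hat\theta|\le C(M_k+T^{-1/2}).
\end{equation}

Compare two ratings at $h$, each followed by the same later ratings. The two running maxima $M_i$ and $\tilde M_i$ differ by at most $2/T$. Suppose the stopping times satisfy $\tau<\tilde\tau$. Then $\tau<n$, and so
\[
B_{\tilde\tau-1}>\tilde M_{\tilde\tau-1}\ge\tilde M_\tau\ge M_\tau-2/T\ge B_\tau-2/T .
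\]
On the other hand, $B_\tau-B_{\tilde\tau-1}\ge B_{\tilde\tau-1}(\tilde\tau-1-\tau)/(\delta T)$, and $B_{\tilde\tau-1}\ge\max\{M_k,B_T\}$. As $\max\{M_k,B_T\}\le\delta$, we conclude that
\[
|\tau-\tilde\tau|\le\frac{3\delta}{\max\{M_k,B_T\}} .
\]

Let $V^0_{hy}(\theta)=\E[N^0\mid hy,\theta]$. By Wald's identity, the scoring ratings after $hy$ contribute $(m(\theta)-m(\hat\theta))\,\E[\tau-k-1\mid hy,\theta]$ to it. So there is a function $F_h$, not depending on $y$, with
\[
V^0_{hy}(\theta)=F_h(\theta)+\phi(y)+R_{hy}(\theta),\qquad|R_{hy}(\theta)|\le\frac{C\delta\,|\theta-\hat\theta|}{\max\{M_k,B_T\}} .
\]
Once $T^{-1/2}\le B_T$, \eqref{eq:post} gives
\begin{equation}\label{eq:R}
\E_h|R_{hy}|\le C\delta\qquad\text{at every scoring node.}
\end{equation}

\medskip\noindent\textbf{Step 4: exact incentives in the scoring phase.}
We define the corrections backward in time, keeping each one centered:
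\[
\sum_yu_h(y)\,\E_h[q_y(\theta)]=0 .
\]
Let $\bar u_k$ be the largest $|u_h(y)|$ over scoring nodes with $k$ earlier scoring ratings. Let $U_{hy}(\theta)$ be the expected sum of the corrections at nodes after $hy$, given $\theta$. For a function $f$ of $\theta$, let $\|f\|$ be its supremum norm plus its Lipschitz constant.

At a later scoring node $\tilde h$, centering and \eqref{eq:post} give
\[
\Big|\E_{\tilde h}\Big[f\sum_yu_{\tilde h}(y)q_y\Big]\Big|=\Big|\operatorname{Cov}_{\tilde h}\Big(f,\sum_yu_{\tilde h}(y)q_y\Big)\Big|\le\frac{C\|f\|\max|u_{\tilde h}|}{T}.
\]
The posterior at $h$ has density $\E_h[q_y]/q_y$ with respect to the posterior at $hy$, and this density has norm at most $C$ by (F1). Summing over later nodes with their probabilities given $hy$,
\begin{equation}\label{eq:U}
|\E_h[fU_{hy}]|\le\frac{C\|f\|}{T}\sum_{i>k}\bar u_i .
\end{equation}
The same argument applies at a pilot node, with the sum taken over all $i$.

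Put $\Lambda_z=p(\cdot,z)/\E_h[p(\theta,z)]$, so that $\|\Lambda_z\|\le C$. The ratio $\Lambda_{\tilde z}/\Lambda_z$ equals one at some $\theta$, and its logarithmic derivative is at most $C|\ell(z)-\ell(\tilde z)|$ in absolute value. Hence $\|\Lambda_z-\Lambda_{\tilde z}\|\le C|\ell(z)-\ell(\tilde z)|$.

Up to terms that do not depend on $y$, the payoff \eqref{eq:br} equals
\[
\phi(y)+u_h(y)+\rho(z,y)-c(z,y),\qquad\text{where }\rho(z,y)=\E_h[\Lambda_z(R_{hy}+U_{hy})].
\]
Let $\omega_k=C\delta+(C/T)\sum_{i>k}\bar u_i$. By \eqref{eq:R} and \eqref{eq:U},
\[
|\rho(z,y)|\le\omega_k,\qquad|\rho(z,y)-\rho(\tilde z,y)|\le\omega_k|\ell(z)-\ell(\tilde z)| .
\]
Now let $u_h$ be the unique centered vector with
\[
u_h(y+1)-u_h(y)=\rho(z_y,y)-\rho(z_y,y+1),\qquad y=1,\dots,L-1 .
\]
Then $\bar u_k\le2L\omega_k$. There are at most $T$ indices, so the discrete Gronwall inequality gives $\bar u_k\le C\delta$ and $\omega_k\le C\delta$ for all $k$.

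A buyer with experience $z$ who moves from $y$ to $y+1$ therefore gains $\Delta_y(z_y)-\Delta_y(z)$, plus an error of at most $C\delta|\ell(z)-\ell(z_y)|$. For small $\delta$, Assumption~\ref{a:cost}(a) makes this gain nonpositive for $z\le z_y$ and nonnegative for $z>z_y$. So the prescribed rating is optimal for every $z$.

\medskip\noindent\textbf{Step 5: exact incentives in the pilot.}
By Assumption~\ref{a:cost}(b), it suffices to show that all stakes at a pilot node $h$ are smaller than $c_0$. The corrections contribute at most $C\delta$, by \eqref{eq:U}. We show that $N^0$ contributes $o(1)$, uniformly in $h$ and $z$.

Let $H(\theta,x)$ be the expectation of $N^0$ given quality $\theta$ and $\hat\theta=x$. Suppose $|\theta-x|\le2T^{-1/4}$. Then the mean of every $r_k$ has norm $O(T^{-1/4})$, while $B_k\ge B_T>0$. By Hoeffding's inequality and a union bound, $\tau=n$ except with probability exponentially small in $T$. Wald's identity then gives, for $x\in I_j$,
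\[
H(\theta,x)=T\,\Gamma_\theta(x)+o(1),\qquad\Gamma_\theta(x)=g(x)+w(x)\big(m_j(\theta)-m_j(x)\big).
\]
Since $w$ vanishes near the endpoints of the $I_j$, the function $\Gamma_\theta$ is continuously differentiable on $[0,1]$. Since $wm_j'=g'$,
\[
\frac{d}{dx}\Gamma_\theta(x)=w'(x)\big(m_j(\theta)-m_j(x)\big)=O(|\theta-x|).
\]

Compare two ratings $y$ and $\tilde y$ at $h$, each followed by the same later pilot ratings. By strong concavity, the resulting estimates satisfy $|x-\tilde x|\le C/T$. On the event $|\theta-x|\le T^{-1/4}$, it follows that $|H(\theta,x)-H(\theta,\tilde x)|=o(1)$. Off this event, the difference is at most $CT$.

At the end of the pilot, the posterior mode is $x$. By (F4), the event fails with conditional probability at most $2e^{-c\sqrt T}$, whatever the pilot ratings were. The same bound therefore holds given $hy$. The buyer's belief about $\theta$ has density at most $C$ with respect to the public posterior at $hy$. Her stake from $N^0$ is thus at most $o(1)+CTe^{-c\sqrt T}=o(1)$.

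The prescribed strategy is an exact monotone equilibrium. All of its cutoffs are strictly ordered, so every rating has positive probability. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A bounded nondecreasing $v$ is an $L^1$ limit of functions $\psi$ as in Proposition~\ref{prop:upper}, and $|g_T-g^*|\le1$. Hence $\limsup_T\mathrm{OPT}_T(v)\le\int vg^*$.

Theorem~\ref{thm:impl} applies to $g^*$, and gives systems whose supply tends to $\beta$. To make it exactly $\beta$, start with a public lottery that, with vanishing probability, assigns the seller either $0$ or $T$ matches regardless of ratings. Honest rating is an equilibrium on those branches.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
In a given equilibrium the distribution of scores is deterministic, so the rule is a rating system in our sense. Each $U_k$ is uniform, so the supply is $\beta$. For an independent seller $(\tilde U_k,\tilde\theta)$,
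\[
U_k-\theta=\E\big[\one\{\tilde U_k<U_k\}-\one\{\tilde\theta<\theta\}\,\big|\,U_k,\theta\big].
\]
Thus $\E|U_k-\theta|$ is at most the probability of a discordant pair, which is $(1-W_k)/2$; this is a version of an inequality of \citet{DG}. It follows that
\[
\int_0^1\theta g_T=\frac1T\sum_k\E[\theta\gamma(U_k)]\ge\int_0^1\theta\gamma-\frac\lambda{2T}\sum_k(1-W_k).
\]
Now apply Proposition~\ref{prop:upper} with $\psi(\theta)=\theta$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:honest} and~\ref{cor:scale}]
Suppose $\kappa_1\ge\kappa_2$, and let $g_1^*,g_2^*$ be the corresponding match functions with supply $\beta$. The ratio of their uncapped versions is nondecreasing. So for some $\theta_0$, the difference $g_1^*-g_2^*$ is nonpositive below $\theta_0$ and nonnegative above it. Therefore
\[
\int v\,(g_1^*-g_2^*)=\int\big(v-v(\theta_0)\big)(g_1^*-g_2^*)\ge0 .
\]
If $\kappa_1>\kappa_2$ everywhere, the two functions differ near $\theta=0$, so the inequality is strict for strictly increasing $v$. Since $S'\ge0$, capacity is nondecreasing in each $\Delta_y$. This proves Corollary~\ref{cor:scale}.

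The proof of Proposition~\ref{prop:upper} uses only that $\kappa$ is positive, is Lipschitz, and bounds the sum in \eqref{eq:kappa} at the cutoffs that buyers actually use. For honest equilibria it therefore applies with $\kappa_0$. Taking $z^j_y=t_y$ in the proof of Theorem~\ref{thm:impl} attains that bound with honest ratings throughout. The strict comparison follows from the previous paragraph.

Finally, replacing each $z_y$ by $\min\{z_y,t_y\}$ preserves the order of the cutoffs. It changes only nonpositive terms of \eqref{eq:kappa}, and makes them positive.
\end{proof}

\end{document}
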